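\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\mrd}{\mathrm{d}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\inner}[2]{\langle #1,\, #2 \rangle}

\title{Finite length of proximal gradient and Douglas--Rachford trajectories:\\
the critical H\"older exponent is $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal splitting algorithms converge exponentially when the smooth part of a composite objective is strongly convex. We study what remains of this behavior for convex problems in $\bbR^n$ that satisfy no error bound or {\L}ojasiewicz inequality, and ask whether the trajectories have finite length. For the proximal gradient flow they always do, for every value of the proximal parameter, and our bound does not involve the modulus of continuity of the gradient. For Douglas--Rachford splitting, in continuous and in discrete time, there is a sharp transition. If one of the two terms, or one of their conjugates, has a $\nu$-H\"older gradient with $\nu > 1/3$, then for every stepsize all trajectories have finite length and the residual of the last iterate is $o(1/k)$. For $\nu \le 1/3$, the residual is $O(k^{-(1+\nu)/(2-2\nu)})$. This exponent is optimal and the length can be infinite, already in the plane. Without H\"older continuity, the classical rate $o(1/\sqrt{k})$ cannot be improved in the plane. As a consequence, the last iterate of ADMM has objective error and constraint violation $o(1/k)$ whenever one term is uniformly convex of order less than four, with no rank condition and no restriction on the penalty.
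\end{abstract}

\section{Introduction}
\label{sec.intro}

The proximal gradient method and Douglas--Rachford (DR) splitting~\cite{liomer79,eckber92} are the two basic schemes for minimizing a sum of convex functions by treating its terms separately. The second one, applied to a dual problem, is the alternating direction method of multipliers (ADMM)~\cite{gab83}. Both are routinely used on problems that are not strongly convex, and DR splitting is also used when neither term has a Lipschitz continuous gradient.

Hassan-Moghaddam and Jovanovi\'c~\cite{hasjov21} analyzed the differential equations behind these two methods. When the smooth term is strongly convex with a Lipschitz continuous gradient, they showed that both systems obey the same quadratic constraint and are globally exponentially stable. Under a Polyak--{\L}ojasiewicz condition they obtained exponential decay of an envelope function along the proximal gradient flow, and they noted that the behavior of the trajectory itself is less understood. For general convex problems, trajectories are known to converge~\cite{liomer79,ant94,bol03,abbatt15}, but they may do so arbitrarily slowly. One consequence of exponential stability can still be hoped for, namely that the velocity is integrable, so that the trajectory has finite length. For DR splitting this is also a question about complexity. The velocity is the fixed-point residual and its norm is nonincreasing, so finite length forces the residual to be $o(1/k)$.

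There are two established ways to bound length. The first relies on the Kurdyka--{\L}ojasiewicz inequality~\cite{botcse18,lipon16}, which fails for some smooth convex functions in the plane~\cite{boldanleymaz10}. The second is geometric. Gradient curves of convex functions are self-contracted~\cite{danleysab10}, and bounded self-contracted curves in $\bbR^n$ have finite length~\cite{manpuc91,dandavdurlem15}. B\"ohm and Daniilidis~\cite{bohdan22} showed that this argument covers the proximal gradient method with stepsize at most $1/L$, where $L$ is the Lipschitz constant of the gradient. Convexity alone does not guarantee finite length for other dynamics: Tikhonov paths~\cite{bolpau22} and Nesterov's flow~\cite{ryu26} can be infinitely long. DR trajectories need not be self-contracted, since they form tightly wound spirals for two nearly parallel lines.

Regarding the DR residual, Davis and Yin~\cite{davyin16} proved the rate $o(1/\sqrt{k})$ and showed, by an infinite-dimensional example, that the exponent is optimal. When one term has an $L$-Lipschitz gradient and the stepsize is below approximately $1.247/L$, they improved the rate to $o(1/k)$~\cite{davyin17}. Liu and Hu~\cite{liuhu26} recently obtained sharp $1/k$ bounds on the last objective value for stepsizes up to $15/(7L)$.

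We settle the question of finite length for both dynamics of~\cite{hasjov21}.
\begin{itemize}
\item Every trajectory of the proximal gradient flow has finite length. The proximal parameter is arbitrary and the smooth term only needs to be differentiable (Theorem~\ref{thm.pg}).

\item Suppose that one of the two terms, or one of their conjugates, has a $\nu$-H\"older gradient. For every stepsize and every relaxation parameter in $(0,2)$, the DR residual is $O(k^{-(1+\nu)/(2-2\nu)})$ if $\nu \le 1/3$ and $O(1/k)$ if $\nu \ge 1/3$, with constants that are independent of the dimension (Theorem~\ref{thm.rate}). If $\nu > 1/3$, all trajectories have finite length (Theorem~\ref{thm.length}). The same statements hold in continuous time.

\item For each $\nu \le 1/3$ there is a planar problem on which this rate is attained along a subsequence and the length is infinite. For continuously differentiable functions in the plane, no rate better than $o(1/\sqrt{k})$ holds (Theorem~\ref{thm.sharp}).
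\end{itemize}
Thus, the two systems behave differently once strong convexity is removed, and the last iterate of DR splitting attains the rate $1/k$ under much less smoothness than a Lipschitz gradient.

Our proofs sample a trajectory on a coarse time grid and establish an alternative for each grid interval. Either a measure of speed contracts by a fixed factor, or the trajectory gets closer to all of its future positions. Intervals of the first kind contribute a geometric series, and those of the second kind are controlled by the theorem of~\cite{dandavdurlem15}. For DR splitting we use the envelope of Patrinos, Stella, and Bemporad~\cite{patstebem14}, which is known to be a Lyapunov function for stepsizes below $1/L$~\cite{thepat20}. We show that for any stepsize it decreases over sufficiently long intervals. To do so we compare the trajectory with a delayed copy of itself, in the spirit of the multipliers of Zames and Falb~\cite{zamfal68}, and we let the delay grow as the residual shrinks.

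Section~\ref{sec.setup} introduces the dynamics and the facts that we need. Section~\ref{sec.pg} gives a criterion for finite length and applies it to the proximal gradient flow. Section~\ref{sec.dr} treats DR splitting and ADMM, Section~\ref{sec.sharp} contains the counterexamples, and Section~\ref{sec.end} closes the paper.

\section{Problem formulation and background}
\label{sec.setup}

Our object of study is the problem
\begin{equation}
\minimize_{x \in \bbR^n} ~~ F(x) := f(x) + g(x),
\label{eq.main}
\end{equation}
where $f$ and $g$ are proper, closed, and convex. We assume throughout that $0 \in \partial f(x^\star) + \partial g(x^\star)$ for some $x^\star$, and we write $F^\star := F(x^\star)$. The norm is Euclidean and $f^*$ is the conjugate of $f$. Standard facts of convex analysis are taken from~\cite{baucom17}.

\subsection{Proximal operators and the associated dynamics}

For $\mu > 0$, let $\prox_{\mu g} := (I + \mu \partial g)^{-1}$ and $R_{\mu g} := 2\,\prox_{\mu g} - I$. The maps $\prox_{\mu g}$, $I - \prox_{\mu g}$, and $R_{\mu g}$ are nonexpansive. For differentiable $f$, the proximal gradient flow is
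\begin{equation}
\dot{x} \,=\, \prox_{\mu g}(x - \mu \nabla f(x)) - x.
\label{eq.pg}
\end{equation}
The DR residual is $r(z) := \frac12 ( R_{\mu g} R_{\mu f}(z) - z )$. The DR flow and the DR iteration with relaxation parameter $\lambda \in (0,2)$ are
\begin{subequations}
\label{eq.dr}
\begin{align}
\dot{z} \,&=\, r(z),
\label{eq.drflow}
\\
z_{k+1} \,&=\, z_k + \lambda\, r(z_k).
\label{eq.driter}
\end{align}
\end{subequations}
System~\eqref{eq.drflow} is the one in~\cite{hasjov21} run at half speed, and $\lambda = 1$ gives the classical algorithm. We assign the time $t = \lambda k$ to the iterate $z_k$. Every trajectory of~\eqref{eq.dr} converges to an equilibrium $z^\star$, and $\prox_{\mu f}(z^\star)$ solves~\eqref{eq.main}. The length of a trajectory is $\int_0^\infty \norm{\dot z}\, \mrd t$ or $\sum_k \norm{z_{k+1} - z_k}$.

The dynamics depend only on $\mu f$ and $\mu g$, so we set $\mu = 1$ when analyzing them. Given $u \in \partial f(x)$, define
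\begin{equation}
y := \prox_g(x - u), \qquad r := y - x, \qquad w := -r - u \,\in\, \partial g(y).
\label{eq.vars}
\end{equation}
Adding the subgradient inequalities for $f$ at $x$ and for $g$ at $y$ gives
\begin{equation}
F(\xi) \,\ge\, f(x) + \inner{u}{r} + g(y) + \inner{r}{y - \xi} \qquad \text{for all } \xi \in \bbR^n.
\label{eq.minorant}
\end{equation}

\subsection{H\"older continuity and uniform convexity}

A convex function $\psi \colon \bbR^n \to \bbR$ has a $\nu$-H\"older gradient with constant $H > 0$, where $\nu \in (0,1]$, if $\norm{\nabla \psi(x') - \nabla \psi(x)} \le H \norm{x' - x}^\nu$ for all $x$ and $x'$. In this case, for every vector $h$,
\[
\psi(x) + \inner{\nabla \psi(x)}{x' - h - x}
\,\le\, \psi(x' - h)
\,\le\, \psi(x') - \inner{\nabla \psi(x')}{h} + \tfrac{H}{1+\nu} \norm{h}^{1+\nu},
\]
and therefore
\begin{equation}
\inner{h}{\nabla \psi(x') - \nabla \psi(x)}
\,\le\,
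\psi(x') - \psi(x) - \inner{\nabla \psi(x)}{x' - x} + \tfrac{H}{1+\nu} \norm{h}^{1+\nu}.
\label{eq.holder}
\end{equation}
A proper, closed, and convex function $\psi$ is uniformly convex of order $p \ge 2$ if there is $m_\psi > 0$ such that $\inner{u' - u}{x' - x} \ge m_\psi \norm{x' - x}^p$ whenever $u \in \partial \psi(x)$ and $u' \in \partial \psi(x')$. Then $\partial \psi$ is onto, and the Cauchy--Schwarz inequality shows that $\psi^*$ has a H\"older gradient with exponent $1/(p-1)$. The condition $\nu > 1/3$ thus corresponds to $p < 4$.

\subsection{Self-contracted sequences}

A finite or infinite sequence $\{\xi_k\}$ is self-contracted if $\norm{\xi_l - \xi_m} \le \norm{\xi_k - \xi_m}$ for all $k \le l \le m$. The following result is due to Daniilidis, David, Durand-Cartagena, and Lemenant, who built on the work of Manselli and Pucci~\cite{manpuc91}. They prove it for curves that need not be continuous, which includes sequences.

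\begin{theorem}[\cite{dandavdurlem15}]
\label{thm.sc}
There is a constant $\Lambda_n \ge 1$, depending only on $n$, such that every self-contracted sequence of diameter at most $D$ in $\bbR^n$ satisfies $\sum_k \norm{\xi_{k+1} - \xi_k} \le \Lambda_n D$.
\end{theorem}

Finite dimension is essential for statements of this kind, because subgradient flows in Hilbert spaces can fail to converge in norm~\cite{bai78}.

\section{Finite length of the proximal gradient flow}
\label{sec.pg}

We first combine Theorem~\ref{thm.sc} with geometric decay to obtain a criterion that applies to sequences that are not self-contracted. We then verify this criterion for~\eqref{eq.pg}.

\subsection{A criterion for finite length}

\begin{lemma}
\label{lem.crit}
Let $\{\xi_k\}_{k \ge 0} \subset \bbR^n$ have diameter at most $D$, let $a_k \ge 0$, and fix $q \in (0,1)$, $c > 0$, and an integer $J \ge 1$. Suppose that each index $k$ satisfies at least one of the conditions
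\begin{enumerate}
\item[(a)] $a_{k+1} \le q\, a_k$;
\item[(b)] $\norm{\xi_k - \xi_m}^2 - \norm{\xi_l - \xi_m}^2 \ge c^2 a_{k+1}^2$ whenever $k + J \le l \le m$.
\end{enumerate}
Then
\[
\sum_{k \ge 0} a_k \,\le\, \frac{a_0 + J \Lambda_n D / c}{1 - q}.
\]
\end{lemma}

\begin{proof}
Let $k_1 < \dots < k_s$ satisfy~(b) and be congruent modulo $J$, and set $k_{s+1} := k_s + J$. Condition~(b) with $k = k_i$ and $l = k_{i+1}$ shows that $\xi_{k_1}, \dots, \xi_{k_{s+1}}$ is self-contracted. Taking also $m = l$ gives $\norm{\xi_{k_{i+1}} - \xi_{k_i}} \ge c\, a_{k_i + 1}$. By Theorem~\ref{thm.sc}, applied to each of the $J$ residue classes, the sum of $a_{k+1}$ over all indices $k$ that satisfy~(b) is at most $J \Lambda_n D / c$. The other indices satisfy~(a). Hence, for every $N$,
\[
\sum_{k=0}^{N} a_k \,\le\, a_0 + q \sum_{k=0}^{N} a_k + J \Lambda_n D / c. \qedhere
\]
\end{proof}

\subsection{Convex problems}

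A differentiable convex function has a continuous gradient, so~\eqref{eq.pg} has a local solution from every initial condition. We do not need uniqueness.

\begin{theorem}
\label{thm.pg}
Let $f$ be differentiable on $\bbR^n$ and let $\mu > 0$. Then every maximal solution of~\eqref{eq.pg} is defined on $[0,\infty)$, has finite length, and converges to a solution of~\eqref{eq.main}. Moreover,
\begin{equation}
\int_0^\infty \norm{\dot{x}(t)}\, \mrd t
\,\le\,
15\, \Lambda_n \Big( \norm{x(0) - x^\star}^2 + 2 \mu \big( F(x(0)) - F^\star \big) \Big)^{1/2}.
\label{eq.pglength}
\end{equation}
\end{theorem}

\begin{proof}
We use~\eqref{eq.vars} with $u = \nabla f(x)$, so that $\dot{x} = r$, and we set $u^\star := \nabla f(x^\star)$. Boundedness follows from the Lyapunov function of~\cite{ant94,bol03,abbatt15},
\[
V(x) := \tfrac12 \norm{x - x^\star}^2 + f(x) - f(x^\star) - \inner{u^\star}{x - x^\star}.
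\]
Indeed, $-u^\star \in \partial g(x^\star)$, and monotonicity of $\partial g$ gives
\[
0 \,\le\, \inner{w + u^\star}{y - x^\star} \,=\, -\dot{V} - \norm{r}^2 - \inner{u - u^\star}{x - x^\star}.
\]
Thus $\dot V \le 0$, the solution exists for all $t \ge 0$, and $x$, $u$, and $w$ are bounded. Let $d_0 \in [0,\infty]$ be the square root in~\eqref{eq.pglength}. The subgradient inequality for $g$ at $x^\star$ gives $2 V(x(0)) \le d_0^2$, so the diameter $D$ of the trajectory is at most $2 d_0$.

Choose $W$ larger than $\norm{u^\star}$ and $\sup_t \norm{w(t)}$, and replace $g$ by the Lipschitz convex function $\inf_{\eta} \{ g(\eta) + W \norm{\cdot - \eta} \}$. This function lies below $g$. At any point where $g$ has a subgradient of norm at most $W$, it has the same value and the same subgradient. The replacement therefore preserves the trajectory, $x^\star$, and $F^\star$, and it does not increase $d_0$. We may thus assume that $g$ is Lipschitz. Then $d_0$ is finite and $\phi(t) := F(x(t))$ is locally Lipschitz.

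By convexity, the derivative of $g$ at $x$ in the direction $y - x$ is at most $g(y) - g(x)$. Hence $\dot\phi + \phi \le f(x) + \inner{u}{r} + g(y)$ for almost every $t$, and~\eqref{eq.minorant} yields
\begin{equation}
\dot\phi + \phi + \norm{\dot{x}}^2 + \inner{\dot{x}}{x - \xi} \,\le\, F(\xi) \qquad \text{for all } \xi.
\label{eq.evi}
\end{equation}
The choice $\xi = x(t)$ gives $\dot\phi \le - \norm{\dot x}^2$; monotonicity of the cost was established in~\cite{gokdavbul24}. Now let $t \le t' \le t''$ and $\xi = x(t'')$, so that $F(\xi) \le \phi(t')$. Integration of~\eqref{eq.evi} over $[t,t']$ gives
\begin{equation}
\tfrac12 \norm{x(t) - \xi}^2 - \tfrac12 \norm{x(t') - \xi}^2
\,\ge \int_t^{t'} \! \big( \phi(s) - \phi(t') + \dot\phi(s) \big)\, \mrd s
\,= \int_t^{t'} \! (s - t - 1)\, |\dot\phi(s)|\, \mrd s.
\label{eq.pgsc}
\end{equation}
Set $\xi_k := x(7k)$ and $a_k := ( \phi(7k) - \phi(7k+7) )^{1/2}$. For $k + 2 \le l \le m$, inequality~\eqref{eq.pgsc} implies
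\[
\norm{\xi_k - \xi_m}^2 - \norm{\xi_l - \xi_m}^2 \,\ge\, 12\, a_{k+1}^2 - 2\, a_k^2,
\]
and the right-hand side is at least $4 a_{k+1}^2$ if $a_{k+1} > a_k / 2$. Lemma~\ref{lem.crit} applies with $q = 1/2$ and $c = J = 2$. By the Cauchy--Schwarz inequality, the length traveled during $[7k, 7k+7]$ is at most $\sqrt7\, a_k$. The total length is therefore at most
\[
2 \sqrt7\, (a_0 + \Lambda_n D) \,\le\, 2 \sqrt7\, \big( d_0 / \sqrt2 + 2 \Lambda_n d_0 \big) \,\le\, 15\, \Lambda_n d_0.
\]
The limit of the trajectory is an equilibrium of~\eqref{eq.pg}, and hence a minimizer of $F$.
\end{proof}

\begin{remark}
If $\nabla f$ is $L$-Lipschitz, the iterates $x_{k+1} = \prox_{\mu g}(x_k - \mu \nabla f(x_k))$ have finite length for all $\mu \in (0, 2/L)$, whereas~\cite{bohdan22} covers $\mu \le 1/L$. To see this, normalize $\mu = 1$, discard the first step, and let $\delta_i := F(x_i) - F(x_{i+1})$ and $b := 1/(2 - L)$. By~\eqref{eq.minorant} and the descent lemma,
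\[
\tfrac12 \norm{x_i - \xi}^2 - \tfrac12 \norm{x_{i+1} - \xi}^2 \,\ge\, F(x_{i+1}) - F(\xi) - \tfrac{L-1}{2} \norm{x_{i+1} - x_i}^2.
\]
Taking $\xi = x_i$ gives $\norm{x_{i+1} - x_i}^2 \le 2 b\, \delta_i$. Taking $\xi = x_m$ and summing over $k \le i < l$, where $l \le m$, gives the analogue of~\eqref{eq.pgsc} with right-hand side $\sum_{i=k}^{l-1} (i - k - b)\, \delta_i$. The proof above then applies to blocks of $\lceil 7b \rceil$ steps.
\end{remark}

\section{Finite length of the Douglas--Rachford splitting dynamics}
\label{sec.dr}

We now turn to~\eqref{eq.dr}, for which some regularity is necessary.

\begin{assumption}
\label{as.holder}
At least one of the functions $\mu f$, $\mu g$, $(\mu f)^*$, and $(\mu g)^*$ has a $\nu$-H\"older gradient with constant $H$, where $\nu \in (0,1]$.
\end{assumption}

Whether this assumption holds does not depend on $\mu$, which only affects $H$. For $\mu = 1$, Moreau's identity shows that the pairs $(f,g)$ and $(f^*, g^*(-\,\cdot))$ have the same residual map $r$. In the proofs we may therefore assume that the smooth function is $f$ or $g$. Let $z^\star$ be the equilibrium closest to the initial condition, let $d$ be the distance between the two, and define
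\begin{equation}
\beta := \frac{2(1-\nu)}{1+\nu} \in [0,2),
\qquad
\Theta(v) := \max \big\{ 4,\; (32 H)^{2/(1+\nu)}\, v^{-\beta} \big\}.
\label{eq.Theta}
\end{equation}
Up to a constant factor, $\Theta(v)$ will be the time after which a trajectory with speed $v$ behaves like a gradient curve. It satisfies
\begin{equation}
\Theta(s v) \le s^{-\beta}\, \Theta(v) \quad \text{for } s \in (0,1],
\qquad
32 H v^{\nu - 1} \le \Theta(v)^{(1+\nu)/2} \le \Theta(v).
\label{eq.scale}
\end{equation}
The distance $v\, \Theta(v)$ covered in that time tends to zero with $v$ exactly when $\beta < 1$, that is, when $\nu > 1/3$. At $v = 0$ we interpret $v^2 \Theta(v)$ as zero, and likewise $v\, \Theta(v)$ if $\beta < 1$.

We analyze iteration~\eqref{eq.driter}, with $r_k := r(z_k)$ and $v_k := \norm{r_k}$. All estimates are uniform as $\lambda \to 0$, and this limit yields the results for the flow.

\subsection{Dissipation inequalities}

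With a point $z$ we associate $x := \prox_f(z)$, $u := z - x \in \partial f(x)$, and the vectors in~\eqref{eq.vars}; then $r = r(z)$. Primes mark the vectors associated with a second point $z'$, and $\Delta z := z' - z$, $\Delta x := x' - x$, and so on. Let
\[
B(z',z) \,:=\, \big( f(x') - f(x) - \inner{u}{\Delta x} \big) + \big( g(y') - g(y) - \inner{w}{\Delta y} \big).
\]
Both terms in parentheses are nonnegative. The first lemma follows from the usual proof that the DR operator is averaged~\cite{liomer79,davyin16}, and it does not require Assumption~\ref{as.holder}.

\begin{lemma}
\label{lem.diss}
The map $r$ is $1$-Lipschitz, $\norm{z_k - z^\star} \le d$, and $v_{k+1} \le v_k \le d$. For all $k \ge 0$ and $j \ge 1$,
\begin{subequations}
\begin{align}
\lambda (2 - \lambda) \sum_{i \ge 0} v_i^2 \,&\le\, d^2,
\label{eq.l2}
\\
\norm{r_{k+1} - r_k}^2 \,&\le\, \frac{\lambda}{2 - \lambda} \big( v_k^2 - v_{k+1}^2 \big),
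\label{eq.turn}
\\
\sum_{i \ge k} B(z_i, z_{i+j}) \,&\le\, \tfrac12\, \lambda j^2 v_k^2.
\label{eq.delay}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
We have $B(z',z) + B(z,z') = \inner{\Delta x}{\Delta u} + \inner{\Delta y}{\Delta w}$. Since $\Delta y = \Delta x + \Delta r$ and $\Delta w = -\Delta u - \Delta r$, this sum equals $-\inner{\Delta z}{\Delta r} - \norm{\Delta r}^2$. Hence $\norm{\Delta r} \le \norm{\Delta z}$ and
\[
\norm{\Delta z + \lambda \Delta r}^2
\,=\,
\norm{\Delta z}^2 - \lambda (2 - \lambda) \norm{\Delta r}^2 - 2 \lambda \big( B(z',z) + B(z,z') \big).
\]
For the pairs $(z_i, z^\star)$, this identity gives~\eqref{eq.l2} and the bounds by $d$. For the pair $(z_k, z_{k+1})$, it gives~\eqref{eq.turn}. Summing it over the pairs $(z_i, z_{i+j})$ with $i \ge k$, and using $\norm{z_{k+j} - z_k} \le \lambda j v_k$, gives~\eqref{eq.delay}.
\end{proof}

If $f$ is the smooth function, let $E$ be the DR envelope~\cite{patstebem14},
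\begin{equation}
E(z) \,:=\, f(x) + \inner{u}{r} + g(y) + \tfrac12 \norm{r}^2.
\label{eq.dre}
\end{equation}
If $g$ is the smooth function, let $E$ be this expression plus $\norm{r}^2$. The next lemma states that $-r$ is an approximate subgradient of $E$. Its free parameter trades one error term against another, a device that is familiar from universal gradient methods~\cite{nes15}.

\begin{lemma}
\label{lem.env}
Let Assumption~\ref{as.holder} hold. For all $z$ and $z'$, all $v \ge \max\{\norm{r}, \norm{r'}\}$, and all $\omega \ge 1$,
\begin{equation}
E(z') - E(z) + \inner{r}{z' - z} \,\ge\, -(\omega - 1)\, B(z',z) - 2 H \omega^{-\nu} v^{1+\nu}.
\label{eq.env}
\end{equation}
\end{lemma}

\begin{proof}
Let $E$ be given by~\eqref{eq.dre}. Using first $w = -r-u$ and $\Delta y = \Delta x + \Delta r$, and then $\Delta y = \Delta z + \Delta r - \Delta u$, we obtain
\begin{align*}
E(z') - E(z) - B(z',z)
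\,&=\, \inner{u}{\Delta x} + \inner{w}{\Delta y} + \inner{u'}{r'} - \inner{u}{r} + \tfrac12 \big( \norm{r'}^2 - \norm{r}^2 \big)
\\
&=\, -\inner{r}{\Delta y} + \inner{\Delta u}{r'} + \inner{r}{\Delta r} + \tfrac12 \norm{\Delta r}^2
\\
&=\, -\inner{r}{\Delta z} + \inner{\Delta u}{r + r'} + \tfrac12 \norm{\Delta r}^2.
\end{align*}
If $f$ is smooth, then~\eqref{eq.holder} with $h = -(r + r')/\omega$ gives
\[
\inner{\Delta u}{r + r'} \,\ge\, -\omega B(z',z) - \tfrac{H}{1+\nu}\, \omega^{-\nu} (2v)^{1+\nu},
\]
and~\eqref{eq.env} follows because $2^\nu \le 1 + \nu$. If $g$ is smooth, we write
\[
\inner{\Delta u}{r + r'} \,=\, -\inner{\Delta w}{r + r'} - \big( \norm{r'}^2 - \norm{r}^2 \big).
\]
The last term is canceled by the addition of $\norm{r}^2$ to $E$. The first one is bounded in the same way, by applying~\eqref{eq.holder} to $g$ with $h = (r + r')/\omega$.
\end{proof}

For $\nu < 1$, the error $v^{1+\nu}$ in~\eqref{eq.env} is much larger than the decrease, of order $v^2$, that one step can produce. We therefore apply~\eqref{eq.env} to points that are about $\sqrt{\Theta(v)}$ time units apart. Inequality~\eqref{eq.turn} limits how much the trajectory bends between such points, and~\eqref{eq.delay} allows a large value of $\omega$. This gives our main estimate.

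\begin{lemma}
\label{lem.main}
Let Assumption~\ref{as.holder} hold and set $A := 23 / \big( (2 - \lambda)(1 - 2^{\beta - 2}) \big)$. For all $k \le m$,
\begin{equation}
\inner{r_k}{z_m - z_k} \,\ge\, \frac{\lambda}{4} \sum_{i=k}^{m-1} v_i^2 \,-\, A\, v_k^2\, \Theta(v_k).
\label{eq.master}
\end{equation}
\end{lemma}

\begin{proof}
Write $E_i := E(z_i)$. We first prove that for all $k \le l$, with $v := v_k$,
\begin{equation}
E_k - E_l \,\ge\, \frac{\lambda}{2} \sum_{i=k}^{l-1} \Big( v_i^2 - \frac{v^2}{8} \Big) - \frac{22}{2 - \lambda}\, v^2\, \Theta(v).
\label{eq.decrease}
\end{equation}
This is trivial for $v = 0$. Otherwise, let $j := \lceil \sqrt{\Theta(v)} / \lambda \rceil$ and $\tau := \lambda j$. Then $\tau \ge 2$ and $\Theta(v) \le \tau^2 \le 4 \Theta(v)$, and~\eqref{eq.scale} gives
\begin{equation}
2 H \tau^{-\nu} v^{1+\nu} \le \tau v^2 / 16,
\qquad
2 H v^{1+\nu} \le v^2\, \Theta(v) / 16.
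\label{eq.errors}
\end{equation}
By~\eqref{eq.delay}, one of the $j$ residue classes modulo $j$, which we call $\mathcal{I}$, satisfies
\begin{equation}
\sum_{i \in \mathcal{I},\; i \ge k} B(z_i, z_{i+j}) \,\le\, \tfrac12\, \tau v^2.
\label{eq.class}
\end{equation}
The points of $\mathcal{I}$ divide $[k,l]$ into full blocks $[i, i+j]$ and at most two shorter pieces.

Consider a full block. For $i \le s \le i + j$, the Cauchy--Schwarz inequality and~\eqref{eq.turn} give $\norm{r_{i+j} - r_s}^2 \le \frac{\tau}{2-\lambda} (v_i^2 - v_{i+j}^2)$. Since $2 \inner{r_{i+j}}{r_s} \ge v_s^2 - \norm{r_{i+j} - r_s}^2$,
\[
\inner{r_{i+j}}{z_{i+j} - z_i}
\,=\, \lambda \sum_{s=i}^{i+j-1} \inner{r_{i+j}}{r_s}
\,\ge\, \frac{\lambda}{2} \sum_{s=i}^{i+j-1} v_s^2 - \frac{\tau^2 (v_i^2 - v_{i+j}^2)}{2(2-\lambda)}.
\]
Lemma~\ref{lem.env} with $z = z_{i+j}$, $z' = z_i$, and $\omega = \tau$, together with~\eqref{eq.errors}, now yields
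\[
E_i - E_{i+j}
\,\ge\,
\frac{\lambda}{2} \sum_{s=i}^{i+j-1} \Big( v_s^2 - \frac{v^2}{8} \Big)
- \frac{\tau^2 (v_i^2 - v_{i+j}^2)}{2(2-\lambda)}
- \tau B(z_i, z_{i+j}).
\]
On a shorter piece $[i,i']$, we use Lemma~\ref{lem.env} with $\omega = 1$. Since $\lambda (i' - i) \le \tau$ and $\tau \ge 2$,
\[
E_i - E_{i'} \,\ge\, -\tau v^2 - \frac{\tau^2 v^2}{16} \,\ge\, \frac{\lambda}{2} \sum_{s=i}^{i'-1} v_s^2 - \tau^2 v^2.
\]
We add these inequalities and use~\eqref{eq.class}. The error terms sum to at most
\[
\Big( \frac{1}{2(2-\lambda)} + \frac12 + 2 \Big) \tau^2 v^2 \,\le\, \frac{22}{2 - \lambda}\, v^2\, \Theta(v),
\]
which proves~\eqref{eq.decrease}.

Next, divide the indices from $k$ onward into \emph{phases}. Let $k_0 := k$, and let $k_{s+1}$ be the first index after $k_s$ at which the speed is at most $v_{k_s}/2$. For $k_s \le i < k_{s+1}$ we have $v_i^2 - v_{k_s}^2/8 \ge v_i^2/2$. Moreover, \eqref{eq.scale} gives $v_{k_s}^2 \Theta(v_{k_s}) \le 2^{-s(2-\beta)} v_k^2\, \Theta(v_k)$. Applying~\eqref{eq.decrease} to each phase, with the last one cut off at $m$, we obtain
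\[
E_k - E_m \,\ge\, \frac{\lambda}{4} \sum_{i=k}^{m-1} v_i^2 - \frac{22\, v_k^2\, \Theta(v_k)}{(2 - \lambda)(1 - 2^{\beta-2})}.
\]
Finally, Lemma~\ref{lem.env} with $z = z_k$, $z' = z_m$, and $\omega = 1$, together with~\eqref{eq.errors}, gives $\inner{r_k}{z_m - z_k} \ge E_k - E_m - v_k^2\, \Theta(v_k)/16$. This proves~\eqref{eq.master}.
\end{proof}

\subsection{Convergence rate and length}

In the next two theorems, $C_\nu$ denotes a constant that depends only on $\nu$. For the flow~\eqref{eq.drflow}, the bounds are to be read with $\lambda = 0$.

\begin{theorem}
\label{thm.rate}
Let Assumption~\ref{as.holder} hold with $\nu < 1$, and let $0 < \epsilon \le d$. Along every trajectory of~\eqref{eq.dr}, $\norm{r} \le \epsilon$ at all times
\begin{equation}
t \,\ge\, \frac{C_\nu}{2 - \lambda} \Big( \frac{d}{\epsilon} + H^{2/(1+\nu)}\, \epsilon^{-\beta} \Big).
\label{eq.time}
\end{equation}
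For $\nu = 1$, the same holds with $\epsilon^{-\beta}$ replaced by $\log_2(2d/\epsilon)$. In particular, $\norm{r} = O(t^{-(1+\nu)/(2-2\nu)})$ for $\nu \le 1/3$ and $\norm{r} = O(1/t)$ for $\nu \ge 1/3$.
\end{theorem}

\begin{proof}
Divide the iteration into phases as in the proof of Lemma~\ref{lem.main}, starting at $k = 0$. Consider a phase that has $N$ steps and initial speed $v > 0$. Inequality~\eqref{eq.master} between its endpoints gives $2 d v \ge \lambda N v^2/16 - A v^2 \Theta(v)$. Since $v \le d$, the duration of the phase satisfies
\[
\lambda N \,\le\, (32 + 64 A)\, \frac{d}{v} + 16 A\, (32H)^{2/(1+\nu)}\, v^{-\beta}.
\]
List in reverse order the phases whose initial speed exceeds $\epsilon$. Their initial speeds exceed $\epsilon, 2\epsilon, 4\epsilon, \dots$, and there are at most $\log_2(2d/\epsilon)$ of them. Summing their durations proves the claim for~\eqref{eq.driter}. Since $r$ is Lipschitz, the Euler scheme~\eqref{eq.driter} converges to~\eqref{eq.drflow} uniformly on bounded time intervals as $\lambda \to 0$. The claim for the flow follows.
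\end{proof}

A bound of order $1/t$ on the speed is not integrable. Lemma~\ref{lem.crit} closes this gap.

\begin{theorem}
\label{thm.length}
Let Assumption~\ref{as.holder} hold with $\nu > 1/3$. For every $\mu > 0$, the length of every trajectory of~\eqref{eq.dr} is at most
\begin{equation}
\frac{C_\nu}{2 - \lambda} \Big( \Lambda_n\, d + H^{1/(2\nu)}\, d^{\,(3\nu - 1)/(2\nu)} \Big).
\label{eq.length}
\end{equation}
In particular, $\norm{r} = o(1/t)$.
\end{theorem}

\begin{proof}
We may assume that $d > 0$. Let $k < l \le m$. For $k \le i < l$, Lemma~\ref{lem.main} and the bound $\lambda \le A\, \Theta(v_i)$ give
\[
\norm{z_i - z_m}^2 - \norm{z_{i+1} - z_m}^2
\,=\, 2\lambda \inner{r_i}{z_m - z_i} - \lambda^2 v_i^2
\,\ge\, \frac{\lambda^2}{2} \sum_{s=i}^{l-1} v_s^2 - 3 A \lambda\, v_i^2\, \Theta(v_i).
\]
Summing over $i$, with $t_i := \lambda (i - k + 1)$ and $(\cdot)_+ := \max\{\cdot\,, 0\}$, we obtain
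\begin{equation}
\norm{z_k - z_m}^2 - \norm{z_l - z_m}^2
\,\ge\,
\frac{\lambda}{4} \sum_{i=k}^{l-1} t_i\, v_i^2
- \frac{\lambda}{4} \sum_{i \ge k} v_i^2 \big( 12 A\, \Theta(v_i) - t_i \big)_+ .
\label{eq.drsc}
\end{equation}

We first bound the last sum. Let $v := v_k > 0$ and $\bar{t} := 12 A\, \Theta(v)$. If $v_i = s v$ with $s \in (0,1]$, then by~\eqref{eq.scale} the $i$th term is at most $v^2\, \bar{t}\, s^{2-\beta}$, and it vanishes unless $s^\beta < \bar{t}/t_i$. It is therefore at most $v^2\, \bar{t}\, \chi(t_i)$, where
\[
\chi(t) := \min \big\{ 1,\; (\bar{t}/t)^{(2-\beta)/\beta} \big\}.
\]
For $\beta = 0$, we take $\chi$ equal to one on $(0,\bar t\,]$ and zero afterward. The function $\chi$ is nonincreasing and, because $\beta < 1$, integrable:
\[
\lambda \sum_{i \ge k} \chi(t_i) \,\le \int_0^\infty \chi(t)\, \mrd t \,=\, \frac{2 - \beta}{2 - 2\beta}\, \bar{t} \,\le\, \frac{\bar{t}}{1 - \beta}.
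\]
With $K := 48 A / \sqrt{1 - \beta}$, the quantity subtracted in~\eqref{eq.drsc} is thus at most
\begin{equation}
\frac{v^2\, \bar{t}^{\,2}}{4 (1 - \beta)} \,=\, \frac{1}{64} \big( K v\, \Theta(v) \big)^2.
\label{eq.neg}
\end{equation}

Fix an index $k_0$, to be chosen below, and define
\[
k_{s+1} := k_s + \lceil K \Theta(v_{k_s}) / \lambda \rceil,
\qquad
\xi_s := z_{k_s},
\qquad
a_s := K\, v_{k_s} \Theta(v_{k_s}).
\]
If $v_{k_s} = 0$, we take $k_{s+1} := k_s + 1$. By~\eqref{eq.scale}, the sequence $a_s$ is nonincreasing. The length traveled between $k_s$ and $k_{s+1}$ is at most $2 a_s$.

If $v_{k_{s+1}} \le v_{k_s}/2$, then~\eqref{eq.scale} gives $a_{s+1} \le 2^{\beta - 1} a_s$. Otherwise, $v_i > v_{k_s}/2$ for $k_s \le i < k_{s+1}$. For $k = k_s$ and any $l \ge k_{s+1}$, the first term on the right-hand side of~\eqref{eq.drsc} is then at least $v_{k_s}^2 \lambda^2 (k_{s+1} - k_s)^2 / 32 \ge a_s^2/32$. In view of~\eqref{eq.neg},
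\[
\norm{\xi_s - \xi_{s''}}^2 - \norm{\xi_{s'} - \xi_{s''}}^2 \,\ge\, a_s^2 / 64 \,\ge\, a_{s+1}^2/64
\qquad \text{whenever } s < s' \le s''.
\]
Lemma~\ref{lem.crit} applies with $q = 2^{\beta-1}$, $c = 1/8$, $J = 1$, and $D = 2d$, and it yields
\begin{equation}
\lambda \sum_{i \ge k_0} v_i \,\le\, \frac{2}{1 - 2^{\beta-1}} \big( K\, v_{k_0} \Theta(v_{k_0}) + 16\, \Lambda_n d \big).
\label{eq.tail}
\end{equation}

Let $k_0$ be the first index with $v_{k_0} \le \bar{v} := d^{\,(1+\nu)/(2\nu)} H^{-1/(2\nu)}$. By~\eqref{eq.l2}, the earlier steps have total length at most $d^2/((2-\lambda) \bar{v})$. Also, $v_{k_0} \Theta(v_{k_0}) \le 4d + (32H)^{2/(1+\nu)}\, \bar{v}^{\,1-\beta}$. Since
\[
d^2/\bar{v} \,=\, H^{2/(1+\nu)}\, \bar{v}^{\,1-\beta} \,=\, H^{1/(2\nu)}\, d^{\,(3\nu-1)/(2\nu)},
\]
bound~\eqref{eq.length} follows from~\eqref{eq.tail}. Letting $\lambda \to 0$ gives the same bound for the flow on every bounded time interval, and hence on $[0,\infty)$. Finally, a nonincreasing integrable speed is $o(1/t)$.
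\end{proof}

\begin{remark}
The points $x_k$ and $y_k$ are images of $z_k$ under nonexpansive maps, so~\eqref{eq.length} bounds their lengths as well. If $f$ is the smooth function, then~\eqref{eq.minorant} with $\xi = \prox_{\mu f}(z^\star)$ gives $\mu (F(y_k) - F^\star) \le d\, v_k + H v_k^{1+\nu}$. For $\nu > 1/3$, the last objective error is therefore $o(1/k)$ at every stepsize. In~\cite{davyin17,liuhu26}, this rate is obtained for $\nu = 1$ and a bounded range of $\mu L$.
\end{remark}

\begin{remark}
H\"older continuity enters only through~\eqref{eq.holder}, at points generated by the algorithm and with $\norm{h} \le 2 v_k$. Since we may start the argument at any time, finite length only requires the smooth function to have a $\nu$-H\"older gradient near the limit of these points.
\end{remark}

\subsection{Douglas--Rachford splitting on the dual problem}

Consider the minimization of $f(\xi) + g(\eta)$ subject to $T \xi + S \eta = b$. ADMM with penalty $\mu$ minimizes
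\[
f(\xi) + g(\eta) + \inner{\zeta_k}{T\xi + S\eta - b} + \tfrac{\mu}{2} \norm{T\xi + S\eta - b}^2
\]
first over $\xi$, with $\eta = \eta_k$, and then over $\eta$, with $\xi = \xi_{k+1}$. It then sets $\zeta_{k+1} = \zeta_k + \mu e_{k+1}$, where $e_k := T\xi_k + S\eta_k - b$. The exponential stability result in~\cite{hasjov21} requires $f$ to be smooth and strongly convex and $T$ to have full row rank. The following statement needs neither smoothness nor a rank condition.

\begin{corollary}
Suppose that the Lagrangian has a saddle point $(\xi^\star, \eta^\star, \zeta^\star)$, that the ADMM subproblems have solutions, and that $f$ or $g$ is uniformly convex of order $p < 4$. Then, for every $\mu > 0$, $\sum_k \norm{e_k} < \infty$ and
\[
\norm{e_k} + \big| f(\xi_k) + g(\eta_k) - f(\xi^\star) - g(\eta^\star) \big| \,=\, o(1/k).
\]
\end{corollary}

\begin{proof}
One of the functions $f_1(\zeta) := f^*(-T^\top \zeta) + \inner{b}{\zeta}$ and $g_1(\zeta) := g^*(-S^\top \zeta)$ has a H\"older gradient with exponent $1/(p-1) > 1/3$. For $k \ge 1$, let $z_k := \zeta_k - \mu S \eta_k$ and $\hat\zeta_k := \zeta_k + \mu (T \xi_{k+1} + S \eta_k - b)$. As in~\cite{gab83,eckber92}, the optimality conditions $-S^\top \zeta_k \in \partial g(\eta_k)$ and $-T^\top \hat\zeta_k \in \partial f(\xi_{k+1})$ give
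\[
\zeta_k = \prox_{\mu g_1}(z_k),
\qquad
\hat\zeta_k = \prox_{\mu f_1}(2 \zeta_k - z_k),
\qquad
z_{k+1} = z_k + \hat\zeta_k - \zeta_k.
\]
This is~\eqref{eq.driter} with $\lambda = 1$ for the pair $(g_1, f_1)$, and the saddle point provides an equilibrium. Since $\mu \norm{e_{k+1}} = \norm{\zeta_{k+1} - \zeta_k} \le v_k$, Theorem~\ref{thm.length} proves the claims about $e_k$. By the saddle point inequality and the optimality conditions, the objective error at step $k+1$ lies between
\[
-\inner{\zeta^\star}{e_{k+1}}
\qquad \text{and} \qquad
-\inner{\hat\zeta_k}{e_{k+1}} + \inner{\hat\zeta_k - \zeta_{k+1}}{S(\eta_{k+1} - \eta^\star)}.
\]
Both quantities are $O(v_k)$, because $\hat\zeta_k$ and $S \eta_k$ are bounded and $\norm{\hat\zeta_k - \zeta_{k+1}} \le 2 v_k$.
\end{proof}

\section{Sharpness of the exponent $1/3$}
\label{sec.sharp}

For the indicator functions of two lines that meet at a small angle, DR trajectories are long spirals. Davis and Yin~\cite{davyin16} took an orthogonal sum of infinitely many such pairs. We place infinitely many pairs in a single plane, one at each of a sequence of shrinking scales. Counterexamples in convex optimization have been built scale by scale before~\cite{boldanleymaz10,bolpau22}. In ours, the separation between the scales determines both the H\"older exponent and the length of the spirals.

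\begin{theorem}
\label{thm.sharp}
Fix $\mu > 0$. In each of the following cases there are differentiable convex functions $f, g \colon \bbR^2 \to \bbR$ for which the origin is the only equilibrium. The conclusions hold for every trajectory of~\eqref{eq.drflow}, and of~\eqref{eq.driter} with any $\lambda \in (0,2)$, whose initial condition is nonzero and sufficiently small.
\begin{enumerate}
\item[(a)] Given $\nu \in (0,1/3]$, both functions have $\nu$-H\"older gradients, the length is infinite, and
\[
\limsup_{t \to \infty}\; t^{(1+\nu)/(2-2\nu)}\, \norm{r} \,>\, 0.
\]
\item[(b)] Given a positive nonincreasing function $\epsilon(t)$ that tends to zero, $\norm{r} \ge \epsilon(t)/\sqrt{t}$ at arbitrarily large times.
\end{enumerate}
\end{theorem}

Choose positive radii with $\rho_1 \le 1/2$ and $\rho_{j+1} \le 10^{-8} \rho_j$. Let $h_j \colon \bbR \to \bbR$ be the even convex function with $h_j(0) = 0$ and
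\[
h_j'(s) \,=\, 50 \rho_j \min \big\{ 1,\; ( s/\rho_{j+1} - 1 )_+ \big\} \qquad \text{for } s \ge 0.
\]
Thus $h_j$ vanishes on $[0, \rho_{j+1}]$ and has slope $50 \rho_j$ beyond $2 \rho_{j+1}$. Given acute or zero angles $\theta_j$ with $\sin \theta_j \le 10^{-4}$, let
\begin{equation}
n_j := (-\sin\theta_j, \cos\theta_j),
\qquad
\varphi(x) := \sum_{j \ge 1} h_j( \inner{n_j}{x} ).
\label{eq.phi}
\end{equation}
The series of gradients converges uniformly, so $\varphi$ is convex and continuously differentiable, and it is minimized at the origin. Let $P_j$ be the orthogonal projection onto the line $n_j^\perp$, and let $P$ be the orthogonal projection onto the horizontal axis. The next lemma, which is proved in Appendix~\ref{sec.app}, shows that at the scale $\rho_j$ the function $\varphi$ acts like the indicator of $n_j^\perp$.

\begin{lemma}
\label{lem.prox}
For every $\gamma \in [1,2]$ and $j \ge 1$,
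\begin{subequations}
\begin{align}
\norm{\prox_{\gamma\varphi}(z) - P_j z} \,&\le\, 103\, \rho_{j+1} && \text{if } \norm{z} \le \rho_j,
\label{eq.fine}
\\
\norm{\prox_{\gamma\varphi}(z) - P z} \,&\le\, \norm{z}/8 && \text{if } \norm{z} \le \rho_1.
\label{eq.coarse}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.sharp}]
As before, $\mu = 1$. Let $f$ be the function~\eqref{eq.phi} with $\sin\theta_j = s_j := \sqrt{\rho_{j+1}/\rho_j}$, and let $g$ be the function~\eqref{eq.phi} with all angles equal to zero. Both are nonnegative. The function $g$ vanishes only on the horizontal axis, and $f(x_1, 0) = 0$ requires $|x_1| \le \rho_{j+1}/s_j$ for all $j$, that is, $x_1 = 0$. Hence the origin is the only minimizer of $F$. Since $\nabla f(0) = 0$, it is also the only equilibrium, and $\norm{z}$ decreases to zero along every trajectory.

Consider a trajectory that starts at $z_0$ with $0 < \norm{z_0} \le \rho_1$. By~\eqref{eq.coarse}, on the ball of radius $\rho_1$ both $R_f(z)$ and $R_g(z)$ are within $\norm{z}/4$ of $(2P - I) z$. Both maps leave this ball invariant and $(2P - I)^2 = I$, so $\norm{r(z)} \le \norm{z}/4$. One step of~\eqref{eq.driter} thus reduces $\norm{z}$ by a factor of at most two. For every $j$ with $\rho_j < \norm{z_0}$, the trajectory therefore contains a point with $\rho_j / 2 \le \norm{z} \le \rho_j$. For the flow, this holds by continuity.

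The matrix $Q_j := (2P - I)(2P_j - I)$, with $P_j$ taken from $f$, is a rotation through the angle $2\theta_j$. Applying~\eqref{eq.fine} to $f$ and to $g$, we obtain
\begin{equation}
\norm{ r(z) - \tfrac12 (Q_j - I) z } \,\le\, 206\, \rho_{j+1} \qquad \text{for } \norm{z} \le \rho_j.
\label{eq.model}
\end{equation}
The vector $\tilde{r} := \frac12 (Q_j - I) z$ satisfies $\norm{\tilde r} = s_j \norm{z}$ and $\inner{\tilde r}{z} = - s_j^2 \norm{z}^2$. Consequently,
\[
\norm{z + \lambda \tilde{r}} \,=\, \big( 1 - \lambda (2-\lambda) s_j^2 \big)^{1/2} \norm{z} \,\ge\, (1 - 2 \lambda s_j^2) \norm{z}.
\]
Since $s_j^2 \rho_j = \rho_{j+1}$, it follows from~\eqref{eq.model} that inside the ball of radius $\rho_j$ the norm of $z$ decreases by at most $208\, \rho_{j+1}$ per unit of time, both for the iteration and for the flow. The trajectory thus stays in the annulus $\rho_j/4 \le \norm{z} \le \rho_j$ during a time interval of length at least
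\[
\frac{\rho_j}{832\, \rho_{j+1}} - 2 \;\ge\; \tau_j := \frac{\rho_j}{1000\, \rho_{j+1}}.
\]
In this annulus, \eqref{eq.model} and $s_j \le 10^{-4}$ give
\[
\norm{r} \,\ge\, s_j \rho_j \big( \tfrac14 - 206\, s_j \big) \,\ge\, \sigma_j := \tfrac15 \sqrt{\rho_j \rho_{j+1}}.
\]
We conclude that $\norm{r} \ge \sigma_j$ at some time $t \ge \tau_j$, and that the length traveled while in the $j$th annulus is at least
\begin{equation}
\tau_j \sigma_j \,=\, \frac{1}{5000} \sqrt{\rho_j^3 / \rho_{j+1}}.
\label{eq.annulus}
\end{equation}

To prove~(a), take $\rho_{j+1} = \rho_j^{1/\nu}$ with $\rho_1$ sufficiently small. Between two points at distance $\delta$, the gradient of~\eqref{eq.phi} changes by at most
\[
\sum_{j \ge 1} 50 \rho_j \min \Big\{ 2, \frac{\delta}{\rho_{j+1}} \Big\}
\,\le\,
100 \sum_{\rho_{j+1} \le \delta} \rho_{j+1}^{\nu} \,+\, 50\, \delta \sum_{\rho_{j+1} > \delta} \rho_{j+1}^{\nu - 1}.
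\]
Both sums are dominated by geometric series, so this is at most a constant times $\delta^\nu$. Hence $f$ and $g$ have $\nu$-H\"older gradients. For $\nu \le 1/3$ we have $\rho_{j+1} \le \rho_j^3$. By~\eqref{eq.annulus}, infinitely many disjoint annuli then contribute at least $1/5000$ each, and the length is infinite. Furthermore, $\tau_j$ is proportional to $\rho_j^{-(1-\nu)/\nu}$ and $\sigma_j$ is proportional to $\rho_j^{(1+\nu)/(2\nu)}$. Thus $\tau_j^{(1+\nu)/(2-2\nu)} \sigma_j$ is a positive constant.

To prove~(b), note that $\sqrt{\tau_j}\, \sigma_j \ge \rho_j / 160$ regardless of $\rho_{j+1}$. Given $\rho_j$, choose $\rho_{j+1}$ so small that $\tau_j \ge j$ and $\epsilon(\tau_j) \le \rho_j/160$. At the time $t \ge \tau_j$ found above, $\sqrt{t}\, \norm{r} \ge \rho_j/160 \ge \epsilon(t)$.
\end{proof}

\begin{remark}
For $\nu \in (1/3, 1)$, the same construction and~\eqref{eq.annulus}, with $\norm{z_0} = \rho_j$, show that the power of $d$ in the second term of~\eqref{eq.length} is optimal. The exponent in the rate $o(1/t)$ of Theorem~\ref{thm.length} is optimal as well. For $f = 0$ and $g(x) = |x|^p$ on the real line, with $p > 2$ arbitrarily large, the residual is of order $t^{-(p-1)/(p-2)}$.
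\end{remark}

\begin{remark}
Infinite length also occurs in convex feasibility problems, for a closed convex set and a line in $\bbR^3$. Take the epigraph of the function $f$ in~(a) and the first coordinate axis, which meet only at the origin. For $a > 0$, the projection of $(z, -a) \in \bbR^2 \times \bbR$ onto the epigraph is $(x, f(x))$, where $x = \prox_{\gamma f}(z)$ and $\gamma = a + f(x)$. The DR residual is therefore $(P(2x - z) - x,\, -f(x))$.

Start at $(z_0, -1)$ with $0 < \norm{z_0} \le \rho_1$. Then $a$ is nondecreasing, and the trajectory stays within $\rho_1$ of the equilibrium $(0,-1)$. Hence $1 \le \gamma \le 1 + 2\rho_1 \le 2$. The component $z$ follows the planar dynamics for $\gamma f$ and the indicator of the horizontal axis, and its norm decreases to zero. Lemma~\ref{lem.prox} covers this range of $\gamma$, so~\eqref{eq.annulus} remains valid.
\end{remark}

\section{Concluding remarks}
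\label{sec.end}

For convex problems in finite dimensions, the proximal gradient flow always has trajectories of finite length. On the H\"older scale, Douglas--Rachford splitting is guaranteed to have this property exactly when the exponent exceeds $1/3$. The same threshold governs the last-iterate residual, whose optimal decay exponent increases from $1/2$ to $1$ as $\nu$ increases from $0$ to $1/3$ and stays equal to $1$ afterward. None of the results on the two flows, the DR iteration, or ADMM restricts the proximal parameter. Our length bounds depend on the dimension through $\Lambda_n$, and our lower bounds on the residual hold along subsequences. We have not determined which moduli of continuity slightly smaller than $\delta^{1/3}$ guarantee finite length.

\appendix

\section{Proof of Lemma~\ref{lem.prox}}
\label{sec.app}

Let $x := \prox_{\gamma\varphi}(z)$ and $c_i := \gamma h_i'(\inner{n_i}{x})$, so that
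\begin{equation}
z \,=\, x + \sum_{i \ge 1} c_i n_i.
\label{eq.opt}
\end{equation}
The maps $\prox_{\gamma\varphi}$ and $I - \prox_{\gamma\varphi}$ are nonexpansive and vanish at the origin. Hence $\norm{x} \le \norm{z}$ and $\norm{z - x} \le \norm{z}$.

Suppose that $\norm{z} \le \rho_j$. For $i < j$ we have $|\inner{n_i}{x}| \le \rho_j \le \rho_{i+1}$, and thus $c_i = 0$. Since $|c_i| \le 100 \rho_i$ for all $i$, equation~\eqref{eq.opt} gives
\begin{equation}
\sum_{i > j} |c_i| \,\le\, 101\, \rho_{j+1},
\qquad
|c_j| \,\le\, \norm{z} + 101\, \rho_{j+1} \,<\, 50 \rho_j.
\label{eq.coef}
\end{equation}
The second inequality shows that $|h_j'|$ has not reached its maximal value, so $|\inner{n_j}{x}| < 2 \rho_{j+1}$. Finally,
\[
x - P_j z \,=\, \inner{n_j}{x}\, n_j - \sum_{i > j} c_i P_j n_i,
\]
which proves~\eqref{eq.fine}.

For~\eqref{eq.coarse}, let $z \ne 0$ and write $x = (x_1, x_2)$ and $z = (z_1, z_2)$. It suffices to bound each of $|x_1 - z_1|$ and $|x_2|$ by $\norm{z}/16$. Choose $j$ with $\rho_{j+1} < \norm{z} \le \rho_j$. By~\eqref{eq.opt} and~\eqref{eq.coef},
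\[
|x_1 - z_1| \,\le\, 10^{-4} \sum_{i \ge 1} |c_i| \,\le\, 203 \cdot 10^{-4}\, \norm{z} \,\le\, \norm{z}/16.
\]
Suppose that $x_2 > \norm{z}/16$; the case $x_2 < -\norm{z}/16$ is symmetric because $\varphi$ is even. Since $\cos\theta_i \ge 0.99$ and $\sin\theta_i \le 10^{-4}$, we have $\inner{n_i}{x} \ge \norm{z}/20$, and hence $c_i \ge 0$, for all $i$. Choose $i$ with $2\rho_{i+1} \le \norm{z}/20 < 2 \rho_i$. Then $c_i \ge 50 \rho_i > \frac54 \norm{z}$, and the second coordinate of~\eqref{eq.opt} gives $z_2 \ge c_i \cos\theta_i > \norm{z}$. This contradiction completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{liomer79}
P.-L. Lions and B.~Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, vol.~16, pp.~964--979, 1979.

\bibitem{eckber92}
J.~Eckstein and D.~P. Bertsekas, ``On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators,'' \emph{Math. Program.}, vol.~55, pp.~293--318, 1992.

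\bibitem{gab83}
D.~Gabay, ``Applications of the method of multipliers to variational inequalities,'' in \emph{Studies in Mathematics and its Applications}, vol.~15, 1983, pp.~299--331.

\bibitem{hasjov21}
S.~Hassan-Moghaddam and M.~R. Jovanovi\'c, ``Proximal gradient flow and Douglas--Rachford splitting dynamics: global exponential stability via integral quadratic constraints,'' \emph{Automatica}, vol.~123, 109311, 2021; arXiv:1908.09043.

\bibitem{ant94}
A.~S. Antipin, ``Minimization of convex functions on convex sets by means of differential equations,'' \emph{Differential Equations}, vol.~30, pp.~1365--1375, 1994.

\bibitem{bol03}
J.~Bolte, ``Continuous gradient projection method in Hilbert spaces,'' \emph{J. Optim. Theory Appl.}, vol.~119, pp.~235--259, 2003.

\bibitem{abbatt15}
B.~Abbas and H.~Attouch, ``Dynamical systems and forward--backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator,'' \emph{Optimization}, vol.~64, pp.~2223--2252, 2015.

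\bibitem{botcse18}
R.~I. Bo\c{t} and E.~R. Csetnek, ``A forward-backward dynamical approach to the minimization of the sum of a nonsmooth convex with a smooth nonconvex function,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~24, pp.~463--477, 2018.

\bibitem{lipon16}
G.~Li and T.~K. Pong, ``Douglas--Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems,'' \emph{Math. Program.}, vol.~159, pp.~371--401, 2016.

\bibitem{boldanleymaz10}
J.~Bolte, A.~Daniilidis, O.~Ley, and L.~Mazet, ``Characterizations of {\L}ojasiewicz inequalities: subgradient flows, talweg, convexity,'' \emph{Trans. Amer. Math. Soc.}, vol.~362, pp.~3319--3363, 2010.

\bibitem{danleysab10}
A.~Daniilidis, O.~Ley, and S.~Sabourau, ``Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions,'' \emph{J. Math. Pures Appl.}, vol.~94, pp.~183--199, 2010.

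\bibitem{manpuc91}
P.~Manselli and C.~Pucci, ``Maximum length of steepest descent curves for quasi-convex functions,'' \emph{Geom. Dedicata}, vol.~38, pp.~211--227, 1991.

\bibitem{dandavdurlem15}
A.~Daniilidis, G.~David, E.~Durand-Cartagena, and A.~Lemenant, ``Rectifiability of self-contracted curves in the Euclidean space and applications,'' \emph{J. Geom. Anal.}, vol.~25, pp.~1211--1239, 2015; arXiv:1211.3227.

\bibitem{bohdan22}
A.~B\"ohm and A.~Daniilidis, ``Ubiquitous algorithms in convex optimization generate self-contracted sequences,'' \emph{J. Convex Anal.}, vol.~29, pp.~119--128, 2022.

\bibitem{bolpau22}
J.~Bolte and E.~Pauwels, ``Curiosities and counterexamples in smooth convex optimization,'' \emph{Math. Program.}, vol.~195, pp.~553--603, 2022.

\bibitem{ryu26}
E.~K. Ryu, ``Nesterov flow may travel infinitely long to converge to a minimizer,'' 2026, arXiv:2604.06651.

\bibitem{davyin16}
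D.~Davis and W.~Yin, ``Convergence rate analysis of several splitting schemes,'' in \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016, pp.~115--163; arXiv:1406.4834.

\bibitem{davyin17}
D.~Davis and W.~Yin, ``Faster convergence rates of relaxed Peaceman--Rachford and ADMM under regularity assumptions,'' \emph{Math. Oper. Res.}, vol.~42, pp.~783--805, 2017.

\bibitem{liuhu26}
K.~Liu and J.~Hu, ``Sharp last-iterate objective bounds for Douglas--Rachford splitting,'' 2026, arXiv:2612.01305.

\bibitem{patstebem14}
P.~Patrinos, L.~Stella, and A.~Bemporad, ``Douglas--Rachford splitting: complexity estimates and accelerated variants,'' in \emph{Proceedings of the 53rd IEEE Conference on Decision and Control}, 2014; arXiv:1407.6723.

\bibitem{thepat20}
A.~Themelis and P.~Patrinos, ``Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results,'' \emph{SIAM J. Optim.}, vol.~30, pp.~149--181, 2020.

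\bibitem{zamfal68}
G.~Zames and P.~L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol.~6, pp.~89--108, 1968.

\bibitem{baucom17}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

\bibitem{bai78}
J.-B. Baillon, ``Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt + \partial\varphi(u) \ni 0$,'' \emph{J. Funct. Anal.}, vol.~28, pp.~369--376, 1978.

\bibitem{gokdavbul24}
A.~Gokhale, A.~Davydov, and F.~Bullo, ``Proximal gradient dynamics: monotonicity, exponential convergence, and applications,'' 2024, arXiv:2409.10664.

\bibitem{nes15}
Y.~Nesterov, ``Universal gradient methods for convex optimization problems,'' \emph{Math. Program.}, vol.~152, pp.~381--404, 2015.

\end{thebibliography}

\end{document}
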